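# When narrower is never worse: asymptotic width monotonicity of the evidence in shallow Bayesian branching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Sompolinsky proposed that Bayesian parallel branching neural networks (BPB-NNs) have a narrow width limit that can match or outperform the wide one. Their theory is derived for linear branches and conjectured for nonlinear ones. We prove a version of this claim for nonlinear branches and arbitrary labels, measuring performance by the evidence (marginal likelihood). Each branch has one hidden layer with a centered activation, and the loss is Lipschitz.

Take $P$ random inputs on the sphere in dimension $N_0$, with $P\ge N_0$ polynomial in $N_0$, smooth activations and a coercive regression loss. Then every width $P^{1+\epsilon}/N_0\le N\le P$ has log-evidence at least that of **every** larger width, infinity included, up to $o(P)$. This can fail for $N\le cP/(N_0\log P)$, so the onset is the interpolation threshold, up to a factor $P^{o(1)}$. For deterministic normalized inputs and Lipschitz activations such as ReLU, the comparison holds above a threshold set by the spectral norm of the inputs. Here we need either regression with nondegenerate kernels, or a bounded readout norm for the wider network. These results follow from a variational formula in which the width only multiplies a nonnegative penalty.

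## 1 Introduction

Does a Bayesian network gain anything from additional width once it can fit its data? Zhang and Sompolinsky (2025) argue that it can lose. When the width $N$ is much smaller than the sample size $P$, the prior no longer fixes the readout norms, and each branch adapts its strength to the data. They call this regime the narrow width limit. Their calculation uses kernel renormalization, which replaces each branch by a rescaled Gaussian process (GP).

For nonlinear branches there are two obstacles. First, kernel renormalization can break down because individual neurons specialize (Baglioni et al., 2026). A comparison of two finite widths must therefore account for whatever features the wider network learns. Second, the evidence is typically $e^{-\Theta(P)}$. It is a large deviation quantity in dimension $P\gg N$, and a central limit theorem for the prior does not control it.

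We avoid solving for the posterior. Instead we show that a narrower network can imitate the posterior of a wider one with almost no increase in relative entropy or loss.

**Contributions.** For one-hidden-layer branches with centered activations and Lipschitz losses:

1. We prove that, above an explicit threshold and for $N=O(P)$, the free energy is that of a renormalized GP together with a small number of nonlinear neurons (Theorem 1). The lower bound needs one of three regularity conditions given in Section 3.2.
2. We deduce that such a network has log-evidence at least that of every wider regular network, up to $o(P)$ (Theorem 2). No teacher or label distribution is assumed.
3. We identify the narrow width limit of the free energy when the readout norms stay bounded (Theorem 3).
4. For smooth activations and spherical inputs, we locate the onset of monotonicity at $NN_0=P^{1+o(1)}$, for any polynomial sample size $P\ge N_0$ (Theorem 4).

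## 2 Related works

**Kernel renormalization.** Li and Sompolinsky (2021) introduced the theory for linear networks, whose evidence was computed exactly by Hanin and Zlokapa (2023). Pacelli et al. (2023) extended it to nonlinear networks under a Gaussian ansatz. The work closest to ours is Baglioni et al. (2026). For $P\propto N$, they describe the network as a few condensed neurons and a bulk that is assumed to be Gaussian. The form of Theorem 1 is theirs. We prove it for Lipschitz losses, and extend it to widths far below $P$ and sample sizes far above $N_0$.

**Rigorous Gaussian equivalence.** Camilli et al. (2023, 2025) reduce nonlinear Bayesian networks to generalized linear models. Their labels come from a teacher drawn from the student's own prior, and the later result requires $P=o(\min(N,N_0)^{3/2})$. We allow arbitrary labels, including those on which the network learns nonlinear features.

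**Width and compression.** Aitchison (2020) and Pleiss and Cunningham (2021) argue that large width can hurt. The latter observe this in Bayesian networks once capacity is sufficient. Nguyen and Barbier (2026) obtain an effective width heuristically in a teacher–student model. Vaintrob and Hänni (2026) compress deep mean-field networks to polynomial width, preserving learnability up to polynomial factors. Our comparison preserves the leading constant of the free energy.

**Methods.** We use the drift representation of entropy (Föllmer, 1985; Lehec, 2013), sequential transport couplings (Marton, 1986; Talagrand, 1996), and Stein kernels (Nourdin and Peccati, 2012; Courtade et al., 2019).

## 3 Nonlinear BPB-NN

### 3.1 Parallel branching architecture

Branch $l\in\{1,\dots,L\}$ has an activation $\phi_l$ and a deterministic input matrix $X_l\in\mathbb R^{P\times N_0}$ with rows $x_l^\mu$. Graph convolutions, prior variances and the factors $N_0^{-1/2},L^{-1/2}$ are absorbed into $X_l$ and $\phi_l$. With $g$ a standard Gaussian vector, put

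$$
\Phi_l(w)=\phi_l(X_lw)-\mathbb E\,\phi_l(X_lg),\qquad K_l=\mathbb E\,\Phi_l(g)\Phi_l(g)^T .
$$

Centering does nothing to an odd activation. For inputs of equal norm it subtracts a constant from $\phi_l$. The outputs on the training set are

$$
f=\frac1{\sqrt N}\sum_{l=1}^L\sum_{i=1}^N a_{l,i}\,\Phi_l(w_{l,i})\in\mathbb R^P ,
$$

and all weights have independent standard Gaussian priors.

We write $|\cdot|$ for the Euclidean norm. Throughout, $P\ge3$, each $\phi_l$ is $C_0$-Lipschitz, $C_0^{-1}\le|x_l^\mu|\le C_0$, and $\|X_l\|_{\rm op}^2\le\kappa$ with $\kappa\ge1$. The **threshold width** $N_*$ may be chosen in either of two ways.

- **(G) General case.** With no further assumption, $N_*=\kappa^2\log(e\kappa)$.
- **(S) Smooth case.** $N_*=\kappa^{p/(p-1)}$ for an integer $p\ge2$. This requires the derivatives of $\phi_l$ of orders $1,\dots,p$ to be continuous and bounded by $C_0$, and, for all $l$ and $w$,

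$$
\sum_\mu\min\{|x_l^\mu\cdot w|^2,\ |x_l^\mu\cdot w|^p\}\le C_0\Big[|w|^2+P\big(\kappa|w|^2/P\big)^{p/2}\Big].\tag{1}
$$

For $P\ge N_0$ spherical inputs, $\kappa\asymp P/N_0$ and (1) holds for every fixed $p$ with high probability (Appendix B). Constants $c,C$ depend only on $C_0,L,p$.

### 3.2 Bayesian learning and evidence

Fix an accuracy $\theta\in(0,1]$. The labels enter only through a loss $\mathcal L:\mathbb R^P\to\mathbb R$ with

$$
0\le\mathcal L(f)\le C_0(P+|f|^2),\qquad |\mathcal L(f)-\mathcal L(f')|\le\theta^{-1}\|f-f'\|_1 .\tag{2}
$$

No convexity is required. Examples are the logistic loss and, for labels with $|y|^2=O(P)$, the absolute and Huber losses. At a fixed temperature $T$, the Huber loss may equal $(f^\mu-y^\mu)^2/2T$ for all residuals up to $T/\theta$.

The posterior is the prior reweighted by $e^{-\mathcal L(f)}$, and $\langle\cdot\rangle$ denotes its expectation. Define the free energy and the total readout norm by

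$$
F_N=-\log\mathbb E\,e^{-\mathcal L(f)},\qquad u_N=\frac1N\sum_l\langle|a_l|^2\rangle .
$$

For $N=\infty$, define $F_\infty$ using $f\sim\mathcal N(0,\sum_lK_l)$. Jensen's inequality gives $0\le F_N\le CP$.

If $\mathcal L=-\sum_\mu\log p(y^\mu|f^\mu)$, then $F_N$ is minus the log-evidence, and

$$
F_N=-\sum_{\mu=1}^P\log p_N(y^\mu\mid y^1,\dots,y^{\mu-1}).\tag{3}
$$

Thus $F_N/P$ is the log-loss of the posterior predictive on the next unseen label, averaged along the learning curve.

Call a width $M\le\infty$ **regular** if at least one of the following holds.

- **(i) Nondegenerate regression.** $\mathcal L(f)\ge\|f\|_1/C_0-C_0P$, and every branch is affine or has $K_l\succeq I/C_0$. In this case all widths are regular.
- **(ii) Moderate readouts.** $u_M\le1/(2\theta)$.
- **(iii) Large width.** $M\ge\sqrt\theta\,P$.

### 3.3 Kernel renormalization and order parameters

Let $b=(b_l)$ be fixed readout vectors of any finite lengths, and let $v\in[0,\infty)^L$. Define

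$$
f_{b,v}=\sum_l\Big(\sum_i b_{l,i}\Phi_l(w_{l,i})+\sqrt{v_l}\,\xi_l\Big),\qquad F(b,v)=-\log\mathbb E\,e^{-\mathcal L(f_{b,v})},
$$

where the $\xi_l\sim\mathcal N(0,K_l)$ are independent of each other and of the hidden weights. Write $F(b)=F(b,0)$. The entropic term is

$$
S(b,v)=\frac12\sum_l\big(|b_l|^2+v_l-1-\log v_l\big)\ \ge0 .
$$

Set $k=\lceil\theta^{-42}N_*\log P\rceil$ and

$$
F^*(N)=\inf_{b,v}\ \{F(b,v)+N\,S(b,v)\}.\tag{4}
$$

The infimum is over $b_l\in\mathbb R^k$ and $v_l>0$, with $v_l\le2/\theta$ in the non-affine branches. This domain does not depend on $N$.

**Theorem 1 (variational formula).** *Assume the setting of Section 3.1, the loss bounds (2), and*

$$
N\ge\theta^{-50}N_*\log^2(NP).\tag{5}
$$

*Then*

*(a) $F_N\le F^*(N)+C\theta(P+N)$;*

*(b) $F_M\ge F^*(N)-C\theta(P+N)$ for every regular $M\in[N,\infty]$.*

*In particular, $|F_N-F^*(N)|\le C\theta(P+N)$ if $N$ is regular.*

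For $b=0$ and squared loss, the objective in (4) is the effective Hamiltonian of Zhang and Sompolinsky, up to a constant. The $k$ neurons per branch are the correction allowed for nonlinear activations.

The proof is in Appendix A. Its main step is that two populations of neurons with small readouts and nearly equal total variance can replace each other. Their nonlinear responses to the data may differ greatly when $P\gg N_0$. We compensate with a few auxiliary neurons that have larger readouts but negligible total variance. For each force that the loss can exert on the outputs, Lemma 1 gives a dichotomy. Either the small neurons respond as a GP would, or the auxiliary neurons respond strongly enough to do the work themselves.

## 4 The narrow width limit

### 4.1 The monotonicity theorem

**Theorem 2.** *Under the assumptions of Theorem 1, every regular width $M\in[N,\infty]$ satisfies*

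$$
F_N\le F_M+C\theta(P+N).
$$

*Proof.* Combine parts (a) and (b) of Theorem 1. ∎

Suppose the Lipschitz constant of the loss is fixed and $N_*\log^2P\ll N=O(P)$. We may then let $\theta\to0$, and the error is $o(P)$ uniformly in $M$ and in the labels. When $\kappa=O(1)$, case (G) covers centered ReLU branches as soon as $N\gg\log^2P$.

The Huber loss is at most the squared loss. So if Theorem 2 applies to the Huber loss, its conclusion also holds with $F_M$ computed from the exact squared loss.

### 4.2 Identification of the limit

Let

$$
\underline F(U)=\inf\{F(b):\ |b|^2\le U\},
$$

where the readout vectors may have any lengths. This is the best free energy available if both the width and the readouts are chosen after seeing the labels. By the central limit theorem, $\underline F(U)\le F(0,v)$ whenever $\sum_lv_l\le U$.

**Theorem 3.** *Under the assumptions of Theorem 1, for every $0\le U\le1/\theta$,*

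$$
\underline F(2u_N)-\log2\ \le\ F_N\ \le\ \underline F(U)+C\theta P+CN\big(U+\log(2/\theta)\big).\tag{6}
$$

*Proof.* By Markov's inequality, readouts with $|a|^2/N\le2u_N$ carry at least half of the partition function. This gives the lower bound.

For the upper bound, make the reductions of Appendix A.1 and take $|b|^2\le U$. We may assume $F(b)\le F_N\le CP$. Lemma 3 gives a point $(\hat b,\hat v)$ in the domain of (4) with

$$
F(\hat b,\hat v)\le F(b)+C\theta P+L,\qquad S(\hat b,\hat v)\le C\big(U+\log(2/\theta)\big).
$$

Now apply Theorem 1(a). ∎

Fix $U$ and the Lipschitz constant, and consider the window $N_*\log^2P\ll N\ll P$. Letting $\theta\to0$ slowly makes the error in (6) $o(P)$. This has three consequences.

**Existence of the limit.** Every width in the window with $u_N\le U/2$ has $F_N=\underline F(U)+o(P)$. This does not require kernel renormalization to hold.

**Strict improvement.** If some bounded rescaling of the branches gives $F(0,v)\le F_\infty-cP$, then $F_N\le F_\infty-cP+o(P)$ throughout the window.

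**Optimality for teachers of every width.** Suppose binary labels come, through the logistic likelihood, from a teacher with the same branches, Gaussian hidden weights and any readouts with $|b^*|^2\le U$. The true probability of the labels is $e^{-F(b^*)}$, and the student assigns them $e^{-F_N}$. By (6), the relative entropy of the first law with respect to the second is $o(P)$. By (3) and Pinsker's inequality, the student's expected classification error, averaged over $\mu\le P$, exceeds the Bayes-optimal error by $o(1)$.

## 5 BPB-NN on spherical inputs

**Theorem 4 (the interpolation threshold).** *Fix $d\ge1$, $\epsilon>0$, and activations with bounded derivatives of every positive order. Let all branches receive the same $P$ independent uniform inputs on the unit sphere, with $N_0\le P\le N_0^d$. With probability tending to one as $N_0\to\infty$, the following hold. Constants may also depend on $d$, $\epsilon$ and the activations.*

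*(a) Simultaneously for all losses satisfying (2) with $\theta=P^{-\epsilon/100}$ and $\mathcal L(f)\ge\|f\|_1/C_0-C_0P$,*

$$
F_N\le F_M+CP^{1-\epsilon/100}\qquad\text{whenever}\quad \frac{P^{1+\epsilon}}{N_0}\le N\le P,\quad N\le M\le\infty .
$$

*(b) If $L=1$ and $\phi$ is not affine, there are bounded labels $y$ and a constant $\lambda$ such that, for $\mathcal L(f)=\lambda\|f-y\|_1$,*

$$
F_N\ge F_\infty+P\qquad\text{whenever}\quad N\le\frac{cP}{N_0\log P}.
$$

*Proof.* By Appendix B, case (S) holds for each fixed $p$ with $\kappa=CP/N_0$, and $K_l\succeq c_1I$ in every non-affine branch, for a constant $c_1>0$.

(a) All widths are regular by (i). Choose $p$ with $1/(p-1)\le\epsilon/4$. Then $N_*\le CP^{1+\epsilon/4}/N_0$, so (5) holds for large $P$. Apply Theorem 2.

(b) Rescale so that $\phi$ is 1-Lipschitz. Then $K_{\mu\mu}\le1$. For the widths in question, the parameter ball of radius $P$ has prior mass at least $1-e^{-P^2/8}$. On this ball, the map from parameters to outputs is $3P$-Lipschitz into $\ell_\infty$. Its image is therefore covered by $(9P^2)^{N(N_0+1)}$ balls of radius one in $\ell_\infty$. For small $c$, at most $e^{P/10}$ balls suffice for all these widths together.

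Draw $y$ uniformly from $\{\pm9\}^P$. For a fixed center $z$, Hoeffding's inequality shows that $y^\mu z^\mu\le0$ for at least $P/4$ indices, except with probability $e^{-P/8}$. Fix $y$ for which this holds at every center. Then $\|f-y\|_1\ge2P$ on the whole parameter ball, so $F_N\ge2\lambda P-1$ for large $P$.

Using $\mathcal N(y,K)$ in the Gibbs variational principle gives

$$
F_\infty\le\tfrac12y^TK^{-1}y+\lambda P\le(41/c_1+\lambda)P .
$$

Take $\lambda=41/c_1+2$. ∎

## 6 Discussion

Theorems 1 and 4 separate two roles of width. Below the interpolation threshold, width supplies capacity. Above it, in the range covered here, the network can already imitate what a wider one does with its hidden weights. Further width only strengthens the penalty $NS$, which pulls the branch norms toward their prior values and suppresses large individual readouts. As an infimum of nondecreasing affine functions, $F^*$ is nondecreasing and concave in $N$.

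**Limitations.** Our results concern the evidence, and hence the learning curve averaged as in (3). They do not show that the squared bias at one sample size is monotone in width. The narrower network must use a Lipschitz loss, so exact squared loss and zero temperature are not covered. The error is not small when that network is itself much wider than $P$.

The sharp threshold needs smooth activations and condition (1). For ReLU we obtain only $N_*=\kappa^2\log(e\kappa)$. Inputs with strong spectral outliers make $\kappa$ large. The exponents are not optimized, and the bounds say nothing quantitative about small widths such as $N=4$.

## 7 Conclusion

Under the assumptions of Section 3, the advantage of narrow Bayesian branching networks extends, at the level of the evidence, to nonlinear branches and arbitrary labels. For smooth activations on spherical inputs, it persists down to the width at which the numbers of parameters and samples agree, up to a factor $P^{o(1)}$. Whether the same holds for deep branches is left open.

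## References

- L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. ICML, 2020.
- P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, P. Rotondo. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.
- F. Camilli, D. Tieplova, J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635, 2023.
- F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. COLT, 2025.
- T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. IHP Probab. Stat. 55, 2019.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
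- B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. PNAS 120, 2023.
- J. Lehec. Representation formula for the entropy and functional inequalities. Ann. IHP Probab. Stat. 49, 2013.
- Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. Phys. Rev. X 11, 2021.
- K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32, 1986.
- M.-T. Nguyen, J. Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.
- I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
- R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, P. Rotondo. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. Nat. Mach. Intell. 5, 2023.
- G. Pleiss, J. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. NeurIPS, 2021.
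- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA 6, 1996.
- D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Z. Zhang, H. Sompolinsky. When narrower is better: the narrow width limit of Bayesian parallel branching neural networks. ICLR, 2025. arXiv:2407.18807.

## A Details on the theory

### A.1 Summary of notation and tools

We may assume that $\theta$ is below a small constant and that $N_*\le P$. Otherwise $\theta(P+N)\ge cP$, and the required bounds follow from $0\le F_N,F^*(N)\le CP$. Set

$$
\mathcal E=\frac P{N_*}\ge1,\qquad \delta=\theta^4,\qquad \beta=\frac{\theta^{20}}{\sqrt{N_*}},\qquad \bar b=\frac{\theta^6}{\sqrt{N_*}},\qquad n=\lceil\theta^{-3}N_*\rceil .
$$

The auxiliary readout vector $b^{\rm aux}$ has $n\lceil3\theta^{-5}\rceil$ entries equal to $\bar b$ and equally many equal to $-\bar b$. Its length is at most $k/2$, and $|b^{\rm aux}|^2\le C\delta$. Note that $\kappa\le N_*$ and, by (5),

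$$
k\log(NP)\le2\theta^8N.\tag{7}
$$

Write $\gamma$ for a standard Gaussian measure and $\mathrm{KL}(Q)$ for relative entropy with respect to it. We use three known facts.

- **Gibbs principle.** $\log\mathbb E_\gamma e^H=\max_Q\{\mathbb E_QH-\mathrm{KL}(Q)\}$, attained at $dQ\propto e^Hd\gamma$.
- **Transport inequality** (Talagrand, 1996). If $q$ has a positive density, the increasing triangular map $T_q$ from $\gamma$ to $q$ satisfies $\mathbb E|T_q(g)-g|^2\le2\mathrm{KL}(q)$. This map is invertible and depends measurably on $q$.
- **Drift inequality** (Lehec, 2013, Proposition 1). If $B$ is a Brownian motion on a filtered space and $h$ is adapted, the law of $B_1+\int_0^1h_\tau d\tau$ has relative entropy at most $\frac12\mathbb E\,\mathsf e(h)$, where $\mathsf e(h)=\int_0^1|h_\tau|^2d\tau$.

Sections A.2–A.4 treat one branch and omit $l$. The map $\Phi$ is $C_0\sqrt\kappa$-Lipschitz and $K_{\mu\mu}\le C$. In particular,

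$$
\mathbb E\|f_{b,v}\|_1\le CP\sqrt{|b|^2+v}.\tag{8}
$$

### A.2 The response of one neuron

Let $\Lambda(t)=\log\mathbb E\,e^{t\cdot\Phi(g)}$. This function is convex and nonnegative, with $\Lambda(0)=0$.

**Lemma 1.** *If $\|t\|_\infty\le N_*^{-1/2}$ and $\Lambda(t),\Lambda(-t)\le\mathcal E$, then*

$$
\Big|\Lambda(st)-\frac{s^2}2t^TKt\Big|\le C|s|^3\mathcal E\qquad(|s|\le1).
$$

*Proof.* Put $H=t\cdot\Phi$ and $\sigma^2=t^TKt$. Then $H$ is centered and $C_0\sqrt{\kappa\mathcal E}$-Lipschitz. Let

$$
H_\tau(x)=\mathbb E H(x+\sqrt{1-\tau}\,g),\qquad \eta_\tau=\nabla H_\tau(B_\tau).
$$

By Itô's formula, $H(B_1)=\int\eta\cdot dB$, so $\mathbb E\,\mathsf e(\eta)=\sigma^2$. For a bounded adapted drift $h$, write $\Delta_\tau=\int_0^\tau h$ and

$$
G_h(\rho)=\mathbb EH(B_1+\rho\Delta_1),\qquad D(h)=\mathbb E[\nabla H(B_1)\cdot\Delta_1]=\mathbb E\int_0^1\eta_\tau\cdot h_\tau\,d\tau .
$$

Call $h$ *admissible* if $\|\mathsf e(h)\|_{L^p}\le\mathcal E$ and $|h_\tau|^2\le\kappa\mathcal E$. In case (G), take $p=2$.

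*Step 1: an admissible drift satisfies*

$$
|D(h)|\le C\mathcal E,\qquad |G_h(\rho)-\rho D(h)|\le C\rho^2\mathcal E\quad(|\rho|\le1).\tag{9}
$$

The Gibbs principle for $\pm H$ and the drift inequality give $|G_h|\le\frac32\mathcal E$ on $[-1,1]$.

In case (S), expand $\phi(x^\mu\cdot B_1+\rho\,x^\mu\cdot\Delta_1)$ in $\rho$. Use order $p-1$ when $|x^\mu\cdot\Delta_1|\le1$ and order one otherwise. Summing against $t$ and taking expectations yields a polynomial approximation $\pi$ to $G_h$, of degree less than $p$, with $\pi(0)=0$ and $\pi'(0)=D(h)$. By (1) and $|\Delta_1|^2\le\mathsf e(h)$,

$$
|G_h(\rho)-\pi(\rho)|\le C\rho^2N_*^{-1/2}\big[\mathcal E+P(\kappa/N_*)^{p/2}\big]\le C\rho^2\mathcal E .
$$

The last step uses $\kappa^p=N_*^{p-1}$. Hence $|\pi|\le C\mathcal E$ on $[-1,1]$. All norms on polynomials of degree less than $p$ are equivalent, so every coefficient of $\pi$ is at most $C\mathcal E$ in absolute value. This proves (9).

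In case (G), Itô's formula gives

$$
G_h(\rho)=\rho\,\mathbb E\int_0^1\nabla H_\tau(B_\tau+\rho\Delta_\tau)\cdot h_\tau\,d\tau .
$$

Smoothing $\phi$ with Gaussian variance $(1-\tau)|x^\mu|^2$ bounds its second derivative by $C(1-\tau)^{-1/2}$. Thus $\|\nabla^2H_\tau\|_{\rm op}\le C\kappa N_*^{-1/2}(1-\tau)^{-1/2}$. Splitting at $1-\tau=1/\kappa$ gives

$$
\int_0^1\frac{|h_\tau|}{\sqrt{1-\tau}}\,d\tau\le\sqrt{\mathsf e(h)\log\kappa}+2\sqrt{\mathcal E}.
$$

Since $|\Delta_\tau|^2\le\mathsf e(h)$, we obtain

$$
|G_h(\rho)-\rho D(h)|\le C\rho^2\kappa N_*^{-1/2}\sqrt{\log(e\kappa)}\,\mathcal E=C\rho^2\mathcal E .
$$

Taking $\rho=1$ bounds $D(h)$.

*Step 2: moments of the optimal drift.* Define

$$
\psi=\max\Big\{\mathcal E,\ \sup_{0<|s|\le1}\Lambda(st)/s^2\Big\}.
$$

This is finite because $H$ is Lipschitz. As $\psi\ge1$, we have $\mathbb Ee^{\pm H/\sqrt\psi}\le e$, so $\|H\|_{L^j}\le C_j\sqrt\psi$. The Burkholder–Davis–Gundy (BDG) inequality gives $\|\mathsf e(\eta)\|_{L^p}\le C\psi$.

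On Wiener space with coordinate process $W$, let

$$
R_\tau=\mathbb E[e^{sH(W_1)-\Lambda(st)}\mid\mathcal F_\tau],\qquad dR_\tau=R_\tau\,h^s_\tau\cdot dW_\tau .
$$

The Föllmer drift $h^s$ is a weighted average of $s\nabla H$, so $|h^s_\tau|\le C_0|s|\sqrt{\kappa\mathcal E}$. Under the measure $\mathbb Q$ with density $R_1$, Girsanov's theorem makes $B=W-\int h^s$ a Brownian motion, and

$$
\log R_1=\int h^s\cdot dB+\tfrac12\mathsf e(h^s),\qquad 
\Lambda(st)=sG_{h^s}(1)-\tfrac12\mathbb E_{\mathbb Q}\,\mathsf e(h^s).\tag{10}
$$

Here $G_{h^s}$ is computed under $\mathbb Q$. We claim that for $|s|\le c$,

$$
\|\mathsf e(h^s)\|_{L^p(\mathbb Q)}\le Cr,\qquad r:=s^2\psi.\tag{11}
$$

Suppose $r\ge1$. Then $\mathbb E_{\mathbb Q}e^{|\log R_1|}\le e^{\Lambda(2st)}+1\le e^{4r}+1$, so $\|\log R_1\|_{L^p(\mathbb Q)}\le Cr$. By (10) and BDG, the finite norm $z$ in (11) satisfies $z\le Cr+C\sqrt z$. Hence $z\le Cr$.

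Suppose $r<1$, and take norms under Wiener measure. For $j\le12p$ and $c$ small,

$$
\|R_1^{\pm1}\|_{L^j}\le C,\qquad \|\log R_1\|_{L^j}\le|s|\|H\|_{L^j}+r\le C\sqrt r .
$$

Since $|R_1-1|\le(1+R_1)|\log R_1|$, we get $\|R_1-1\|_{L^{6p}}\le C\sqrt r$. By BDG, the quadratic variation satisfies $\|[R]_1\|_{L^{3p}}\le Cr$. Doob's inequality for the submartingale $1/R$ gives $\|\sup_\tau R_\tau^{-1}\|_{L^{6p}}\le C$. Finally $\mathsf e(h^s)\le[R]_1\sup_\tau R_\tau^{-2}$, so Hölder's inequality gives $\mathbb E[R_1\mathsf e(h^s)^p]\le Cr^p$. This proves (11).

*Step 3: $\psi\le C\mathcal E$.* For $0<|s|\le1$, put $\rho=C_1|s|\sqrt{\psi/\mathcal E}$, with $C_1$ a large constant. If $\rho\le1$, then $|s|\le1/C_1$, and Step 2 shows that $h^s/\rho$ and $s\eta/\rho$ are admissible. Equations (9) and (10) then give $\Lambda(st)\le C|s|\rho\,\mathcal E$. If $\rho>1$, convexity gives $\Lambda(st)\le|s|\mathcal E\le|s|\rho\,\mathcal E$.

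In both cases $\Lambda(st)/s^2\le C\sqrt{\psi\mathcal E}$. Therefore $\psi\le C\sqrt{\psi\mathcal E}$, which implies $\psi\le C\mathcal E$ and $\rho\le C|s|$.

*Step 4: conclusion.* Suppose $\rho\le1$. For both $h=h^s$ and $h=s\eta$, (9) gives

$$
sG_h(1)-\tfrac12\mathbb E\,\mathsf e(h)=\tfrac12s^2\sigma^2-\tfrac12\mathbb E\int_0^1|h_\tau-s\eta_\tau|^2d\tau+O(|s|^3\mathcal E).
$$

For $h=h^s$ the left side equals $\Lambda(st)$, which gives the upper bound. For $h=s\eta$ it is at most $\Lambda(st)$, which gives the lower bound. If $\rho>1$, then $|s|\ge c$, and the lemma follows from $\Lambda(st)\le\mathcal E$ and $\sigma^2\le2\psi\le C\mathcal E$. ∎

### A.3 Coupling prior fluctuations

**Lemma 2.** *If $\|b\|_\infty\le\beta$ and $v=|b|^2$, then $\zeta=\sum_ib_i\Phi(g_i)$, with independent $g_i\sim\gamma$, can be coupled with $\xi\sim\mathcal N(0,K)$ so that*

$$
\mathbb E\|\zeta-\sqrt v\,\xi\|_1\le CP(\beta^2v\kappa)^{1/4}.
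$$

*Proof.* This is the usual Stein kernel argument. With $\tilde g$ an independent Gaussian vector, define

$$
\Gamma_{\mu\nu}(g)=(x^\mu\cdot x^\nu)\,\phi'(x^\nu\cdot g)\int_0^1\mathbb E_{\tilde g}\,\phi'\big(x^\mu\cdot(sg+\sqrt{1-s^2}\,\tilde g)\big)\,ds ,
$$

and let $\Gamma=\sum_ib_i^2\Gamma(g_i)$. Gaussian integration by parts gives $\mathbb E\Gamma(g)=K$ and

$$
\mathbb E[\zeta_\mu\varphi(\zeta)]=\sum_\nu\mathbb E[\Gamma_{\mu\nu}\partial_\nu\varphi(\zeta)]
$$

for smooth Lipschitz $\varphi$. Also $\|\Gamma(g)\|_F^2\le C\|XX^T\|_F^2\le C\kappa P$. By independence, $\mathbb E\|\Gamma-vK\|_F^2\le C\beta^2v\kappa P$.

Let $\varphi$ be 1-Lipschitz for $\ell_1$, and let $\varphi_r$ be its convolution with $\mathcal N(0,r^2I)$. Then $|\varphi_r-\varphi|\le rP$. By Bessel's inequality, each row of $\nabla^2\varphi_r$ has norm at most $1/r$. The derivative of $\mathbb E\varphi_r(\sqrt\tau\,\zeta+\sqrt{(1-\tau)v}\,\xi)$ in $\tau$ is $\frac12\mathbb E\sum_{\mu,\nu}(\Gamma-vK)_{\mu\nu}\partial_\mu\partial_\nu\varphi_r$. Hence

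$$
|\mathbb E\varphi(\zeta)-\mathbb E\varphi(\sqrt v\,\xi)|\le2rP+CP\sqrt{\beta^2v\kappa}/r .
$$

Optimize over $r$ and apply Kantorovich duality. ∎

### A.4 Exchanging two populations of neurons

**Proposition 1.** *Let $\mathcal L\ge0$ be any loss that is $\theta^{-1}$-Lipschitz for $\ell_1$. Put $V=|b|^2+v$ and $V'=|b'|^2+v'$. Suppose*

$$
\|b\|_\infty,\|b'\|_\infty\le\beta,\qquad V\le2/\theta,\qquad 3\delta\le V'-V\le4\delta .
$$

*Then*

$$
\min\{F((b',b^{\rm aux}),v'),\ P/\theta\}\le F(b,v)+C\theta P+1.\tag{12}
$$

*If $\phi$ is affine, only the condition on $V'-V$ is needed.*

*Proof.* For affine $\phi$, the new output has the law of the old one plus an independent Gaussian vector with covariance at most $C\delta K$. Jensen's inequality and (8) give the claim.

In general we may assume $v=v'=0$. Indeed, replace each Gaussian part by many equal readouts and pass to the limit by the central limit theorem. None of the bounds below depends on the number of readouts.

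Next replace $\mathcal L$ by $\min\{\mathcal L,P/\theta\}$. This changes any free energy $F$ to a value between $\min\{F,P/\theta\}-\log2$ and $F$. It therefore suffices to prove

$$
F((b',b^{\rm aux}))\le F(b)+C\theta P\qquad\text{when }0\le\mathcal L\le P/\theta .
$$

*Step 1: blocks.* The variance of a set of neurons means the sum of their squared readouts. Split the old neurons greedily into consecutive blocks $I_1,\dots,I_J$ of variance at most $\delta$, with all but the last having variance at least $\delta-\beta^2$. Then $J\le3\theta^{-5}$ and

$$
V'\ge(J-1)(\delta-\beta^2)+3\delta\ge(J+1)(\delta+\beta^2).
$$

So $b'$ contains disjoint blocks $I'_1,\dots,I'_{J+1}$ with variances in $[\delta,\delta+\beta^2]$. To each of $I'_2,\dots,I'_{J+1}$ assign its own $n$ auxiliary neurons of each sign.

New block $j$ will copy the fluctuation of old block $j$. With its auxiliary neurons, it will also copy the conditional mean of old block $j-1$. This delay makes the desired mean known before the new block is sampled.

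*Step 2: decomposing the old posterior.* Let $Q$ be the posterior of the hidden weights for readouts $b$. Then

$$
F(b)=\mathrm{KL}(Q)+\mathbb E_Q\mathcal L(f)\le P/\theta .
$$

Let $q_i$ be the conditional law of $w_i$ given $w_1,\dots,w_{i-1}$, and put $g_i=T_{q_i}^{-1}(w_i)$. Each $g_i$ is standard Gaussian and independent of the preceding weights. Define

$$
\zeta_j=\sum_{i\in I_j}b_i\Phi(g_i),\qquad m_j=\sum_{i\in I_j}b_i\,\mathbb E_{q_i}\Phi,\qquad D_j=\sum_{i\in I_j}\mathrm{KL}(q_i).
$$

The chain rule gives $\mathbb E\sum_jD_j=\mathrm{KL}(Q)$. Moreover,

$$
f=\sum_j(\zeta_j+m_j)+r,\qquad r=\sum_ib_i\big[\Phi(w_i)-\Phi(g_i)-\mathbb E_{q_i}\Phi\big].
$$

The terms of $r$ are martingale differences. The transport inequality gives

$$
\mathbb E|r|^2\le C\beta^2\kappa P/\theta.\tag{13}
$$

*Step 3: reproducing the mean of one block.* Fix a realization of $(q_i)_{i\in I_j}$. On the cube $\|t\|_\infty\le1/\theta$, define

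$$
A(t)=\Lambda(\bar bt)+\Lambda(-\bar bt),\qquad
\Psi(t)=t\cdot m_j-\sum_{i\in I'_{j+1}}\Lambda(b'_it)-nA(t).
$$

The Gibbs principle gives $t\cdot m_j\le D_j+\sum_{i\in I_j}\Lambda(b_it)$.

If $A(t)\le\mathcal E$, Lemma 1 applies to $\bar bt$. The new block has at least the variance of the old one, so the quadratic terms contribute a nonpositive amount. The cubic errors sum to at most $C\mathcal E\beta\delta/\bar b^3=C\theta^6P$. Thus

$$
\Psi(t)\le D_j+C\theta^6P-nA(t)\qquad\text{if }A(t)\le\mathcal E.\tag{14}
$$

Call block $j$ *good* if $D_j\le n\mathcal E/2$. Since $n\mathcal E\ge\theta^{-3}P$, a good block has $\Psi\le0$ wherever $A=\mathcal E$. If $A(t)>\mathcal E$, choose $s\in(0,1)$ with $A(st)=\mathcal E$. Concavity and $\Psi(0)=0$ give $\Psi(t)\le\Psi(st)/s\le0$. Hence for a good block $\Psi\le D_j+C\theta^6P$ on the entire cube.

Let $t_j$ be the maximizer of $\Psi$ of least norm. Give each neuron of $I'_{j+1}$, and each auxiliary neuron assigned to it, the law

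$$
dq'_i\propto e^{\,b'_i\,t_j\cdot\Phi}\,d\gamma ,
$$

where $b'_i$ now also denotes auxiliary readouts. Summing over these neurons, put $m'_j=\sum_ib'_i\,\mathbb E_{q'_i}\Phi$ and $D'_j=\sum_i\mathrm{KL}(q'_i)$. Then

$$
\nabla\Psi(t_j)=m_j-m'_j,\qquad D'_j=\Psi(t_j)-t_j\cdot(m_j-m'_j).
$$

First-order optimality on the cube gives $t_j\cdot(m_j-m'_j)=\theta^{-1}\|m_j-m'_j\|_1$. Therefore

$$
D'_j+\theta^{-1}\|m_j-m'_j\|_1\le D_j+C\theta^6P.\tag{15}
$$

If block $j$ is not good, use $t_j=0$, so that $D'_j=0$ and $m'_j=0$. All remaining new neurons have $q'_i=\gamma$.

*Step 4: coupling.* For $j\le J$, let $\zeta'_j=\sum_{i\in I'_j}b'_i\Phi(g'_i)$, with independent standard Gaussian $g'_i$. Apply Lemma 2 to $\zeta_j$ and $\zeta'_j$ and glue the couplings along $\xi$. This couples $(g_i)_{i\in I_j}$ with $(g'_i)_{i\in I'_j}$ so that

$$
\mathbb E\|\zeta_j-\zeta'_j\|_1\le CP\big(\theta^{11}+\beta+\sqrt\delta\,\mathbf 1_{j=J}\big).\tag{16}
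$$

At stage $j=1,\dots,J$, reveal the old weights in $I_j$. Then sample $(g'_i)_{i\in I'_j}$ from this fixed coupling, conditionally on $(g_i)_{i\in I_j}$, using fresh randomness. Give the auxiliary neurons assigned to $I'_j$ fresh independent Gaussian vectors $g'_i$. At stage $J+1$, give fresh Gaussian vectors to all remaining new neurons. Always set $w'_i=T_{q'_i}(g'_i)$.

The $g'_i$ of one stage are independent standard Gaussians, independent of all earlier stages. Their target laws $q'_i$ are determined by the earlier stages. Conditionally on those stages, the new weights therefore have law $\bigotimes_iq'_i$. By the chain rule and convexity of relative entropy, the joint law $Q'$ of all new weights satisfies

$$
\mathrm{KL}(Q')\le\mathbb E\sum_jD'_j\le\mathrm{KL}(Q)+C\theta P.\tag{17}
$$

The new output is

$$
f'=\sum_{j\le J}(\zeta'_j+m'_j)+\zeta'_{\rm rest}+r',\qquad
r'=\sum_ib'_i\big[\Phi(w'_i)-\Phi(g'_i)-\mathbb E_{q'_i}\Phi\big].
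$$

Here $\zeta'_{\rm rest}$ sums $b'_i\Phi(g'_i)$ over all new neurons outside $I'_1,\dots,I'_J$, including the auxiliary ones. Their variance is at most $C\delta$, since $V\le J\delta$. The terms of $r'$ are centered and independent within each stage, conditionally on earlier stages. They are therefore orthogonal, and

$$
\mathbb E|r'|^2\le C\bar b^2\kappa\,\mathbb E\sum_jD'_j\le C\theta^{11}P .
$$

Together with (8), (13) and (16), this yields

$$
\mathbb E\Big\|f-f'-\sum_j(m_j-m'_j)\Big\|_1\le C\theta^2P.\tag{18}
$$

*Step 5: comparing free energies.* By Markov's inequality, some block fails to be good with probability at most $2\mathrm{KL}(Q)/(n\mathcal E)\le2\theta^2$. On that event use $\mathcal L(f')\le P/\theta$ and $D'_j\le D_j+C\theta^6P$. On its complement use (15) and the Lipschitz bound. With (17) and (18),

$$
\begin{aligned}
F((b',b^{\rm aux}))&\le\mathbb E\Big[\sum_jD'_j+\mathcal L(f')\Big]\\
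&\le\mathbb E\Big[\sum_jD_j+\mathcal L(f)\Big]+CJ\theta^6P+C\theta P\\
&\le F(b)+C\theta P .\qquad∎
\end{aligned}
$$

Proposition 1 also applies when the output contains an independent summand $Z$, such as other branches or retained neurons. Use the loss $x\mapsto-\log\mathbb Ee^{-\mathcal L(x+Z)}$, which is nonnegative and has the same Lipschitz bound. When the right side of (12) is at most $CP$, the minimum can be dropped because $\theta$ is small.

### A.5 Compressing arbitrary readouts

Let $v_l^{(m)}$ be the sum of squares of $b_l$ after removing its $m$ entries of largest magnitude. Put

$$
S_0(b)=\frac12\sum_l\big(|b_l|^2-1-\log(v_l^{(k)}+\delta)\big).
$$

**Lemma 3.** *Fix a constant $C_2$, and let $\theta$ be small in terms of it. Suppose $F(b)\le C_2P$. Suppose also that either $|b|^2\le1/\theta$, or condition (i) holds and $|b|^2\le C_2P$. Then some $(\hat b,\hat v)$ in the domain of (4) satisfies*

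$$
F(\hat b,\hat v)\le F(b)+C\theta P+L,\qquad S(\hat b,\hat v)\le S_0(b)+C\delta .
$$

*Proof.* In each branch, sort the readouts by decreasing magnitude and append zeros. Let $m\ge0$ be the first index with

$$
b_{l,m+1}^2\le\theta\beta^2\max\{v_l^{(m)},1\}.\tag{19}
$$

Before this index, each removal multiplies $1+v_l^{(m)}$ by at most $1-\theta\beta^2/2$. Hence

$$
m\le2\theta^{-41}N_*\log(1+|b|^2)\le k/2 .
$$

Call the remaining readouts the bulk, and write $V_l=v_l^{(m)}$.

We claim that $V_l\le1/\theta$ in every non-affine branch. Only the case of condition (i) needs proof. Suppose $V_l>1/\theta$. Dividing the bulk by $\sqrt{V_l}$ gives a unit vector $\tilde b$ with $\|\tilde b\|_\infty\le\beta$. Condition on all hidden weights outside this bulk. Then $f=\sqrt{V_l}\,(f_{\tilde b,0}+z)$ for a fixed vector $z$, and

$$
\mathcal L(f)\ge\tilde{\mathcal L}(f_{\tilde b,0})-C_0P,\qquad \tilde{\mathcal L}(x)=\frac{\|x+z\|_1}{C_0\sqrt\theta}.
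$$

Apply Proposition 1 to $\tilde{\mathcal L}$, replacing $\tilde b$ by a Gaussian part of variance $1+3\delta$ and the auxiliary neurons. Since $K_l\succeq I/C_0$, the resulting output has density at most $C^P$. Also $\int e^{-\tilde{\mathcal L}}=(2C_0\sqrt\theta)^P$. Its free energy is therefore at least $\frac P2\log(1/\theta)-CP$, uniformly in $z$. By (12),

$$
F(b)\ge\frac P2\log(1/\theta)-CP .
$$

For small $\theta$ this contradicts $F(b)\le C_2P$, proving the claim.

By (19), every non-affine bulk now has entries of magnitude at most $\beta$. Apply Proposition 1 to each branch in turn. Take $\hat v_l=V_l+3\delta$, and let $\hat b_l$ consist of the $m$ retained readouts, $b^{\rm aux}$, and zeros. This gives the bound on $F$. The bound on $S$ follows from $V_l\ge v_l^{(k)}$ and $|b^{\rm aux}|^2\le C\delta$. ∎

### A.6 Proof of Theorem 1

Write $\iota(x)=x-1-\log x$.

**Part (b).** For $M=\infty$, take $b=0$ and $v_l=1$ in (4).

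For finite $M$, the posterior has relative entropy at most $F_M\le CP$. The Gibbs principle applied to $|a|^2/4$ gives

$$
u_M\le C(1+P/M).
$$

In particular, (iii) implies (ii) for small $\theta$. Put $b=a/\sqrt M$. The event

$$
\{|b|^2\le2u_M,\quad F(b)\le F_M+2\}
$$

has posterior probability at least $\frac12-e^{-2}>\frac14$, and Lemma 3 applies on it. Since $F\ge0$, we have $F^*((1-\theta)N)\ge(1-\theta)F^*(N)\ge F^*(N)-C\theta P$. On this event, therefore,

$$
F(b)\ge F^*(N)-(1-\theta)NS_0(b)-C\theta(P+N).
$$

Integrating over the prior gives

$$
e^{-F_M}\le4\,e^{-F^*(N)+C\theta(P+N)}\;\mathbb E\,e^{(1-\theta)NS_0(b)}.\tag{20}
$$

To bound the last expectation, fix a branch and a set $I$ of $k$ indices. Put $M'=M-k$ and $\chi=|a_{I^c}|^2$. Using $M'\log(M/M')\le k$, we get

$$
|a|^2-M-M\log(\chi/M+\delta)\le|a_I|^2+M'\iota(\chi/M')+k\log(1/\delta).
$$

The chi-square Chernoff bounds give $\Pr[\frac{M'}2\iota(\chi/M')>x]\le2e^{-x}$. Hence

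$$
\mathbb Ee^{(1-\theta)M'\iota(\chi/M')/2}\le2/\theta,\qquad \mathbb Ee^{(1-\theta)|a_I|^2/2}=\theta^{-k/2}.
$$

The variables $a_I$ and $\chi$ are independent. Sum over the at most $M^k$ choices of $I$ and multiply over branches. As $1/\theta\le M$, this gives $\mathbb Ee^{(1-\theta)MS_0}\le M^{Ck}$. By Jensen's inequality and $M\ge N\ge3$,

$$
\mathbb Ee^{(1-\theta)NS_0}\le M^{CkN/M}\le N^{Ck}.
$$

Now (7) and (20) prove part (b).

**Part (a).** Choose $(b,v)$ within $1$ of the infimum in (4). Then $F(b,v)\le CP$ and $NS(b,v)\le CP$, so $v_l\le CP$. Put $N'=N-2k$. Consider the event that, in every branch:

1. the first $2k$ entries of $a_l$ are each within $1/N$ of those of $\sqrt N\,(b_l,b^{\rm aux},0,\dots,0)$;
2. the remaining entries of $a_l/\sqrt N$ form a vector $b'_l$ with $|b'_l|^2\in[v_l+3\delta,v_l+4\delta]$;
3. $\|b'_l\|_\infty\le\beta$, if the branch is not affine.

We first bound its prior probability. By symmetry of a centered cube, the first requirement has probability at least

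$$
(c/N)^{2k}\exp\big[-\tfrac N2(|b_l|^2+C\delta)\big].
$$

By Stirling's bound, the density of $|b'_l|^2$ at $x$ is at least

$$
\frac cx\exp\Big[-\frac{N'}2\iota\Big(\frac{Nx}{N'}\Big)\Big]\ge\frac cx\exp\Big[-\frac N2\iota(x)-k-k\log x\Big].
$$

On the interval in the second requirement, $\iota(x)\le\iota(v_l)+4\delta$ and $x\le CP$.

The direction of $b'_l$ is uniform and independent of its norm. In a non-affine branch, with conditional probability at least $1/2$,

$$
\|b'_l\|_\infty^2\le C\theta^{-1}\frac{\log N}N\le\beta^2,
$$

where the last step uses (5). Altogether, by (7), the event has probability at least $\exp[-NS(b,v)-C\theta N]$.

We next bound the free energy on this event. Write $a/\sqrt N=\tilde b+z$, where $\tilde b_l=(b_l,b^{\rm aux},0,\dots,0,b'_l)$ and $|z|\le C/N$. Proposition 1, applied to each branch, gives

$$
F(\tilde b)\le F(b,v)+C\theta P+L\le CP .
$$

Let $Q$ be the posterior of the hidden weights for $\tilde b$, so that $\mathrm{KL}(Q)\le CP$. The map from hidden weights to $f_{z,0}$ is $C\sqrt\kappa\,|z|$-Lipschitz, and its prior mean norm is at most $C|z|\sqrt P$. The transport inequality gives $\mathbb E_Q|f_{z,0}|\le C|z|\sqrt{\kappa P}$. Using $Q$ in the Gibbs principle,

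$$
F(a/\sqrt N)\le F(\tilde b)+C\theta^{-1}P\sqrt\kappa/N\le F(b,v)+C\theta P+L .
$$

Restricting the partition function to the event gives

$$
F_N\le F(b,v)+NS(b,v)+C\theta(P+N),
$$

which proves part (a). ∎

## B Details on spherical inputs

We verify the hypotheses used in Theorem 4.

**Spectral norm and condition (1).** The rows of $\sqrt{N_0}X$ are independent, centered, isotropic and sub-Gaussian with an absolute constant. For a fixed set $I$ of $m$ rows, Theorem 4.6.1 of Vershynin (2018) gives

$$
\|X_I\|_{\rm op}\le C(\sqrt m+\sqrt{N_0}+s)/\sqrt{N_0}
$$

with probability at least $1-2e^{-s^2}$. Take $s^2=N_0+2m\log(eP/m)$ and a union bound. With probability at least $1-2e^{-N_0}$, all sets $I$ satisfy

$$
\|X_I\|_{\rm op}^2\le C\Big(1+\frac{m\log(eP/m)}{N_0}\Big).\tag{21}
$$

In particular we may take $\kappa=CP/N_0$.

Fix $w$, and list the numbers $|x^\mu\cdot w|$ in decreasing order as $z_1,\dots,z_P$. The indices with $m\log(eP/m)\le N_0$ form an initial segment. By (21), their squares sum to at most $C|w|^2$. For every later index, (21) gives

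$$
z_m^2\le C|w|^2\log(eP/m)/N_0 .
$$

Since $\sum_{m\le P}\log^{p/2}(eP/m)\le C_pP$, these later terms have $\sum z_m^p\le C_pP(|w|^2/N_0)^{p/2}$. This proves (1).

**Nondegenerate kernels.** For unit-norm inputs, the Hermite expansion gives

$$
K=\sum_{j\ge1}\hat\phi_j^{\,2}\,(XX^T)^{\circ j},
$$

where $\hat\phi_j$ are the orthonormal Hermite coefficients and $\circ j$ is the entrywise power. Every summand is positive semidefinite. A non-affine Lipschitz function is not a polynomial, so $\hat\phi_j\ne0$ for some fixed $j>2d$.

With probability tending to one, all off-diagonal entries of $XX^T$ have magnitude at most $C\sqrt{\log P/N_0}$. As $P\le N_0^d$, Gershgorin's theorem then gives $(XX^T)^{\circ j}\succeq I/2$ for large $N_0$. Hence $K\succeq\frac12\hat\phi_j^{\,2}I$. ∎
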